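# GIRTH DOES NOT DETERMINE THE NULLSPACE THRESHOLD FOR RANDOM SUPPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large girth is known to certify that a regular zero-one matrix recovers, under basis pursuit, all signals on a sufficiently sparse random support. We show that this certificate is incomplete. For suitable large fixed degrees, there are two families of regular matrices with logarithmic girth, one a bounded lift of the other, and a support density at which the first succeeds and the second fails with probability tending to one. For exact recovery the gap we prove is small. For the nullspace property with constant $C>1$, it can approach a factor of two. Specifically, take column weight $d$ and row weight $\lceil e^{Id}\rceil$, and let the length, then $d$, then $I$ tend to infinity. We find the largest threshold among families of logarithmic girth for every $C>1$. The smallest is at least half of it, and the ratio tends to two as $C\downarrow1$. In the same limit we determine the density that girth can certify for exact recovery.

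## 1. INTRODUCTION

Suppose that a vector $\mathbf x\in\mathbb R^n$ is observed through

$$\mathbf A\mathbf x=\mathbf y,$$

where $\mathbf A$ has $m<n$ rows. Basis pursuit returns a solution of least $\ell_1$ norm. For a set $S$ of coordinates and $C\ge1$, we say that $\mathbf A$ has the nullspace property $\mathrm{NSP}(S,C)$ if

$$C\|\nu_S\|_1<\|\nu_{\overline S}\|_1\quad\text{for all }\nu\in\ker\mathbf A\setminus\{0\}.$$

The case $C=1$ is equivalent to exact recovery of every signal supported on $S$. For $C>1$ the property also bounds the $\ell_1$ error for an arbitrary $\mathbf x$ by a constant times $\|\mathbf x_{\overline S}\|_1$; see [1].

Dimakis, Smarandache and Vontobel [1] showed that guarantees for LP decoding of a binary code give the nullspace property for its parity-check matrix. The decoding analyses of Koetter and Vontobel [2] and Arora, Daskalakis and Steurer [3] use only the degrees and the girth of the Tanner graph. Khajehnejad *et al.* [4] and Saber Tehrani, Dimakis and Caire [5] accordingly used girth as an efficiently checkable certificate for random supports. For supports of size $k=pn$, the construction of [5] has column weight $\Theta(\log(1/p))$, row weight $\Theta(1/p)$, and $\Theta(k\log(n/k))$ rows.

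We ask how much this certificate can prove. Regular graphs with the same degrees and large girth have identical neighborhoods, so one might expect them to share a recovery threshold. A sufficiently good analysis of girth would then match the performance of a random sparse matrix. We show that no such analysis exists.

To our knowledge, earlier work does not decide this question. For Gaussian matrices, the threshold we study is called the sectional threshold [6, 7]. The girth bounds in [8, 9] concern all supports. A recent universality theorem for deterministic matrices [10] assumes random signs and a delocalized row-space projection. Graphs of large girth can contain small sets that expand poorly [11], but this does not imply failure on a random support. Our result is closer in spirit to the classical fact that bipartite and random regular graphs of large girth have different independence ratios [12].

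### 1.1. Our contribution

A zero-one matrix is *$(d,D)$-regular* if its columns have weight $d$ and its rows have weight $D$. A *high-girth family* is a sequence of such matrices with fixed degrees, $n\to\infty$, and girth $\Omega(\log n)$. Let $S$ contain each coordinate independently with probability $p$. A family is *$C$-good at $p$* if the probability of $\mathrm{NSP}(S,C)$ tends to one, and *$C$-bad at $p$* if it tends to zero. The property passes to subsets of $S$. Thus our statements also hold for uniform supports of a given size, after an arbitrarily small change in $p$.

Logarithms are natural. Throughout, we write

$$D=\lceil e^{Id}\rceil,\qquad p=\lambda/D. \tag{1}$$

These are the degrees of [5], with $c_r=\lambda$ and $c_\ell\sim1/I$. For large $d$ they give $m\sim k\log(n/k)/(\lambda I)$.

A *bounded lift* of a family replaces each Tanner graph by a covering graph with a bounded number of sheets. This preserves the degrees and does not decrease the girth.

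**Theorem 1** *For every $0<\lambda\le1/25$ there are $I>0$ and $0<\lambda'<\lambda$ such that the following holds for all large $d$. Some $(d,D)$-regular high-girth family is $1$-good at $\lambda/D$. However, every $(d,D)$-regular high-girth family has a bounded lift that is $1$-bad at $\lambda'/D$.*

The gap in our proof of Theorem 1 is very small. It becomes substantial for $C>1$, a case left open in [5]. Let $H$ be the binary entropy function, and put

$$G(x)=xH(1/x),\qquad \lambda_0=e^{-CI-G(C)},\qquad \rho(C)=e^{G(C)-G((C+1)/2)}.$$

The function $\rho$ is continuous and $\rho(1)=1$. Since $0<G'(x)=\log\frac{x}{x-1}<\frac1{x-1}$, we have $1<\rho(C)<2$ for $C>1$.

**Theorem 2** *Fix $C\ge1$ and $0<\epsilon<1$. For $I\ge I_0(C,\epsilon)$ and $d\ge d_0(C,\epsilon,I)$, the $(d,D)$-regular high-girth families satisfy the following.*

*(a) Every family is $C$-good at $(1-\epsilon)\lambda_0/D$.*

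*(b) Every family has a bounded lift that is $C$-bad at $(1+\epsilon)\rho(C)\lambda_0/D$.*

*(c) If $C>1$, some family is $C$-good at $(2-\epsilon)\lambda_0/D$.*

*(d) If $C>1$, every family is $C$-bad at $(2+\epsilon)\lambda_0/D$.*

In this regime, therefore, girth determines the threshold for $C>1$ to within a factor of two, and the factor cannot be reduced as $C\downarrow1$. For $C=1$, parts (a) and (b) show that girth certifies $\lambda\sim e^{-I}$ and no more. By comparison, the criterion used in [5, Eq. (3)] reaches $\lambda\sim e^{-2I}/4$ in the same limit.

The lifts are explicit, while the good families in Theorem 1 and part (c) are obtained probabilistically. The separations concern fixed degrees and the recovery of all signals on $S$. For fixed $C>1$, we do not locate the worst threshold within $[\lambda_0,\rho(C)\lambda_0]$.

The idea is as follows. A column outside the support is most useful for imitating a signal when the nonzero measurements it meets have the same sign. A lift can contain hidden classes of checks, on each of which a suitable signal has a single sign. This structure is invisible in any tree neighborhood. In a random graph, the $2^k$ sign patterns are too few to create it.

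## 2. BACKGROUND AND PRELIMINARIES

Columns are called variables and rows are called checks. We write $\partial i$ and $\partial j$ for neighborhoods in the Tanner graph. Positive constants $c,K$ may change from line to line and depend on fixed parameters, but never on $d$ or $n$. The phrase "with high probability" refers to $n\to\infty$ with $d$ fixed.

### 2.1. Compressed sensing preliminaries

We use the following result of Berinde *et al.* [13].

**Lemma 1** *Let $\mathbf A$ be a zero-one matrix of column weight $d$, and let $\varepsilon\le1/4$. Suppose every set $W$ of at most $2s$ variables has at least $(1-\varepsilon)d|W|$ neighbors. Then $\|\nu_B\|_1\le4\varepsilon\|\nu\|_1$ for all $\nu\in\ker\mathbf A$ and $|B|\le s$.*

### 2.2. Probabilistic preliminaries

For a bounded random variable $X$, let

$$R(X,\theta)=\sup_{t\ge0}\,\big(t\theta-\log\mathbb Ee^{tX}\big).$$

This can only increase if $X$ is decreased pointwise. Let $\mathrm{kl}$ denote binary relative entropy. For an event $E$ of probability $\pi\le x$, we have $R(1_E,x)=\mathrm{kl}(x\|\pi)$. Consequently, whenever $\mathbb P(E)\le\pi\le 1$ and $0<x\le1$,

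$$R(1_E,x)\ge x\log(1/\pi)-H(x). \tag{2}$$

Let $N$ be Poisson with mean $\lambda$, and let $\Sigma$ be a sum of $N$ independent uniform signs, with positive and negative parts $\Sigma_\pm$. For $q\ge0$ of mean one, write $\mathrm{Ent}(q)=\mathbb E\,q\log q$. Define

$$J(\lambda)=\mathrm{Ent}(N/\lambda)=\mathbb E\log\frac{N+1}{\lambda},\qquad J_0(\lambda)=\mathrm{Ent}\Big(\frac{\Sigma_+}{\mathbb E\Sigma_+}\Big),\qquad \kappa(\lambda)=\frac{\mathbb E|\Sigma|}{\lambda}.$$

These functions are continuous, and $0<\kappa<1$. As $\lambda\to0$, we have $\mathbb E\Sigma_+=\lambda/2+O(\lambda^2)$ and $\mathbb E\,\Sigma_+\log\Sigma_+=O(\lambda^2)$. Together with $\log(N+1)\le N$, this gives

$$J(\lambda)\le\log(1/\lambda)+\lambda,\qquad J_0(\lambda)=\log(2/\lambda)+O(\lambda). \tag{3}$$

Also $J'(\lambda)=-1/\lambda+\mathbb E\log\frac{N+2}{N+1}$, so $J$ decreases on $(0,1]$. Finally, the definition of $\lambda_0$ can be written as

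$$I=C^{-1}\log(1/\lambda_0)-H(1/C). \tag{4}$$

### 2.3. Graphs of large girth

Give each variable $d$ sockets and each check $D\ge d$ sockets, so that both sides have $M=nd=mD$ sockets. A *configuration* is a perfect matching between the two sides. It defines a multigraph, in which a double edge counts as a cycle. Put $g=\lfloor\log M/(4\log D)\rfloor$ and $w=\lceil\sqrt M\rceil$. Let $\Omega$ be the set of configurations of girth greater than $g$. The next lemma uses the switching method, which goes back to Erdős and Sachs [14].

**Lemma 2** *For large $n$, the set $\Omega$ contains at least a fraction $M^{-w}=e^{-o(n)}$ of all configurations. For a uniform member of $\Omega$, conditioned on containing $f<M-w$ given pairs, any further pair has probability at most $1/(M-f-w)$.*

*Proof:* At most $4D^{g+1}\le w$ edges lie within distance $g$ of an edge $xy$. Take an edge $x'y'$ farther away, and replace the two by $xy'$ and $x'y$. A new cycle of length at most $g$ must use both new edges. It then arises by merging an old cycle through $xy$ with an old cycle through $x'y'$.

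If $xy$ lies on a shortest cycle, of length at most $g$, the switch therefore reduces the number of cycles of that length and creates no shorter one. Iterating shows that $\Omega$ is nonempty. Moreover, switching preserves $\Omega$.

Each member of $\Omega$ containing the given pairs and $xy$ admits at least $M-f-w$ switches that retain the given pairs. The outcome determines the original configuration and the switch, through the new partners of the sockets $x$ and $y$. This proves the conditional bound. Multiplying these bounds shows that each member of $\Omega$ has probability at most $1/(M-w)!$. Hence $|\Omega|\ge(M-w)!\ge M^{-w}M!$. ∎

We also need a special case of Leighton's common covering theorem [15].

**Lemma 3** *Let $\mathcal G$ and $\mathcal P$ be finite $(d,D)$-regular bipartite multigraphs. Then $\mathcal G$ has a cover with $|E(\mathcal P)|$ sheets that also covers $\mathcal P$.*

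*Proof:* Number the edges at each vertex, so that an edge $e$ has a number $a(e)\in\mathbb Z_d$ at its variable and $b(e)\in\mathbb Z_D$ at its check. For every $e=ij$ in $\mathcal G$ and $e'=i'j'$ in $\mathcal P$, join the variable $(i,i',a(e')-a(e))$ to the check $(j,j',b(e')-b(e))$. At each new vertex, either of $e,e'$ determines the other. Both projections are thus covering maps. ∎

## 3. ACHIEVABILITY

We first prove a guarantee for every matrix of large girth, and then a stronger one for typical matrices.

### 3.1. Every matrix of large girth

**Theorem 3** *Let $C\ge1$, $0<\lambda<1/C$ and $0<I<\mathrm{kl}(e^{-\lambda}/C\,\|\,\lambda e^{-\lambda})$. For all large $d$ and every integer $T\ge1$, a $(d,D)$-regular matrix of girth greater than $4T+4$ has $\mathrm{NSP}(S,C)$ at $p=\lambda/D$ with probability at least $1-n\exp(-d(d-1)^{T-1})$.*

For example, $C=1$, $\lambda=1/5$ and $I=1$ are admissible, and give $m\sim5k\log(n/k)$.

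*Proof:* Choose constants $a<e^{-\lambda}$, $b>\lambda e^{-\lambda}$ and $\eta>0$ with

$$\mathrm{kl}(b\|\lambda e^{-\lambda})>I,\qquad a-\eta>C(b+\eta).$$

Call a check *single* if it has exactly one neighbor in $S$. Let $s_i$ be the fraction of single checks in $\partial i$, and set

$$B=\{i\in S:s_i<a\}\cup\{i\notin S:s_i>b\}.$$

For a null vector $\nu$, summing the triangle inequality over single checks gives $\sum_{S}s_i|\nu_i|\le\sum_{\overline S}s_i|\nu_i|$. Hence

$$a\|\nu_S\|_1\le b\|\nu_{\overline S}\|_1+\|\nu_B\|_1.$$

It suffices to prove that $\|\nu_B\|_1\le\eta\|\nu\|_1$ for all null vectors.

We use the skinny trees of [2, 3]. Such a tree starts at a variable and includes its $d$ checks. It continues from each check to one further variable, and from that variable to its $d-1$ further checks. It stops after $T$ layers of variables below the root, and has $L=d(d-1)^{T-1}$ leaves.

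Given a null vector $\nu\ne0$, choose the root with probability proportional to $|\nu_i|$. On entering a check from $i$, choose a neighbor $i'$ of the opposite sign with probability proportional to $|\nu_{i'}|$. The positive and negative masses at every check are equal. By induction on the depth, a uniformly chosen branch therefore leaves variable $i$ through any given check with probability $|\nu_i|/(d\|\nu\|_1)$, and its leaf is $i$ with probability $|\nu_i|/\|\nu\|_1$. The expected fraction of leaves in $B$ is thus $\|\nu_B\|_1/\|\nu\|_1$. It remains to exclude skinny trees with more than $\eta L$ leaves in $B$.

Let $s_{ij}$ count the single checks in $\partial i\setminus\{j\}$. Call $i$ *suspect for $j$* if either $i\in S$ and $s_{ij}<ad$, or $i\notin S$ and $s_{ij}>bd-1$. A member of $B$ is suspect for all its checks. Given whether $i\in S$, its checks are single independently. As $d\to\infty$, the probability tends to $e^{-\lambda}$ if $i\in S$ and to $\lambda e^{-\lambda}$ otherwise. Chernoff's bound gives

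$$\mathbb P(i\text{ is suspect for }j)\le pe^{-cd}+e^{-(I+c)d}\le e^{-c'd}/D.$$

There are at most $nD^{L/(d-2)}$ choices of a skinny tree without its leaves. Each of its $L$ last checks has a suspect child with probability at most $e^{-c'd}$. These events are independent, because the ball of radius $2T+2$ about the root is a tree. The failure probability is therefore at most

$$n\big(2D^{1/(d-2)}e^{-c'\eta d}\big)^L\le ne^{-L}$$

for large $d$. ∎

*Proof of Theorem 2(a):* Take $\lambda=(1-\epsilon)\lambda_0$, which tends to zero as $I\to\infty$. By (2), the relative entropy in Theorem 3 is at least $C^{-1}\log(1/\lambda)-H(1/C)-o(1)$. This exceeds $I$ by (4). Apply Theorem 3 with $T=\Omega(\log n)$. ∎

### 3.2. Typical matrices of large girth

In a random graph, only the proportion of positive entries in a sign pattern matters. For $\beta\in[1/2,1]$, let $N^+$ and $N^-$ be independent Poisson variables with means $\beta\lambda$ and $(1-\beta)\lambda$.

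**Lemma 4** *Fix $C\ge1$ and $\lambda,I>0$. Suppose that for every $\beta\in[1/2,1]$ there are a bounded function $\phi$ and a number $\theta>0$ with*

$$\mathbb E\phi(N^++1,N^-)>C\theta,\quad \mathbb E\phi(N^+,N^-+1)<-C\theta,\quad R(\pm\phi(N^+,N^-),\theta)>I. \tag{5}$$

*Then, for all large $d$, some high-girth family is $C$-good at $\lambda/D$.*

*Proof:* Rescale so that $|\phi|\le1$. Call the laws of $(N^+,N^-)$, $(N^++1,N^-)$ and $(N^+,N^-+1)$ the three *target laws*. They are continuous in $\beta$ in total variation. By compactness, there is one $\delta>0$ such that every $\beta$ admits $\phi,\theta$ and $t_\pm\ge0$ with

$$\pm\mathbb E_{P_\pm}\phi\ge C\theta+2\delta,\qquad t_\pm\theta-\log\mathbb E_{P_0}e^{\pm t_\pm\phi}\ge I+2\delta \tag{6}$$

for all laws $P_0,P_+,P_-$ within total variation distance $\delta$ of their respective targets. Choose $\varepsilon>0$ with $8\varepsilon(1+C)<\delta$, and then $\eta>0$ with $(2\eta)^\varepsilon<e^{-I}/2$. Put $r=\lfloor\eta n/(8D)\rfloor$.

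*Step 1: small sets carry little mass.* Draw a uniform member of $\Omega$. Fix $s\le\eta n/D$ variables, put $u=sD/n$, and expose their sockets in turn. By Lemma 2, each lands in a previously seen check with conditional probability at most $2u$. The probability that some $s$-set has fewer than $(1-\varepsilon)ds$ neighbors is at most

$$\big[(eD/u)\,2^d(2u)^{\varepsilon d}\big]^s\le u^s$$

for large $d$. The sum over $s$ tends to zero. By Lemma 1, with high probability,

$$\|\nu_B\|_1\le4\varepsilon\|\nu\|_1\quad\text{for all }\nu\in\ker\mathbf A,\ |B|\le4r. \tag{7}$$

*Step 2: statistics of the checks.* Now draw an unrestricted uniform configuration. Fix $S$ of size $k$ with $|k-pn|\le n^{2/3}$. Fix signs $\sigma\in\{\pm1\}^S$, of which a fraction $\beta\ge1/2$ are positive.

Mark each check socket by the sign of its partner, or by $0$ if its partner is outside $S$. The *state* $X_j$ of a check lists its numbers of $+$ and $-$ marks. Let $P_0,P_+,P_-$ be the laws of the state seen from a uniform socket with the indicated mark. If $\widehat\pi(a,b)$ is the fraction of checks in state $(a,b)$, then

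$$P_+(a,b)=\frac{a\,\widehat\pi(a,b)}{\beta kd/m},\quad P_-(a,b)=\frac{b\,\widehat\pi(a,b)}{(1-\beta)kd/m},\quad P_0(a,b)=\frac{(D-a-b)\widehat\pi(a,b)}{D-kd/m}.$$

We need $P_-$ only when $(1-\beta)k\ge r$. Its denominator is then bounded below independently of $d$.

Except with probability $e^{-cm}$, the required laws are within $\delta$ of their targets. To see this, first draw the marks independently with the prescribed frequencies. The states are then independent, and their common law approaches that of $(N^+,N^-)$ for large $d$ and $n$, uniformly in $\beta$. Apply Hoeffding's inequality to $\widehat\pi$ on a finite set of states carrying all but $\delta/4$ of every target law. The displayed formulas give the claim, since size-biasing a Poisson variable adds one to it. Conditioning on the exact totals of the marks costs a factor of at most $(M+1)^2$, because these totals are the most likely ones.

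*Step 3: an approximate dual certificate.* Let $v_i$ be the average of $\phi(X_j)$ over the $d$ edges $ij$ at $i$. The vector $v$ lies in the row space of $\mathbf A$. Set

$$B=\{i\in S:\sigma_iv_i<C\theta+\delta\}\cup\{i\notin S:|v_i|>\theta\}.$$

Given the marks, the matching is uniform within each mark. For a set $W$ of $r$ variables with the same mark, $d\sum_Wv_i$ is thus a sum of $rd$ samples without replacement. Its exponential moments are at most those for sampling with replacement [16, Theorem 4].

By (6), a fixed $W\subset\overline S$ has $v_i>\theta$ throughout with probability at most $e^{-(I+2\delta)rd}$. The same holds for $v_i<-\theta$. There are at most $(en/r)^r\le e^{(I+\delta)rd}$ such sets. A fixed $W\subset S$ of one sign lies in $B$ with probability at most $e^{-\delta^2rd/2}$, and there are at most $2^k$ of these. Therefore

$$\mathbb P(|B|>4r)\le e^{-cm}+2e^{-\delta rd}+2^ke^{-\delta^2rd/2}.$$

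Both $m$ and $rd$ are at least $ckd$. For large $d$, a union bound over $\sigma$ leaves a failure probability of at most $e^{-k}$. By Lemma 2, this still tends to zero after conditioning on $\Omega$.

*Step 4: the nullspace property.* Suppose that (7) holds and that $|B|\le4r$ for every $\sigma$ as above. Given a null vector $\nu\ne0$, choose $\sigma$ with $\sigma_i\nu_i=|\nu_i|$ on $S$. Negating both if necessary, assume $\beta\ge1/2$. Then

$$0=\langle v,\nu\rangle\ge(C\theta+\delta)\|\nu_S\|_1-\theta\|\nu_{\overline S}\|_1-2\|\nu_B\|_1.$$

By (7), $(C\theta+\delta-8\varepsilon)\|\nu_S\|_1\le(\theta+8\varepsilon)\|\nu_{\overline S}\|_1$. Our choice of $\varepsilon$ gives $\mathrm{NSP}(S,C)$. This holds with high probability over the graph and $S$, so averaging yields a fixed good family. ∎

*Proof of Theorem 2(c):* Take $\lambda=(2-\epsilon)\lambda_0$ and set

$$\ell=\log(2/\lambda),\quad b=\log(2\beta),\quad \theta=\frac{1-3\lambda}{C},\quad s=-\frac{\theta b}{(1-\theta)\ell}.$$

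Since $C>1$, we have $s=O(1/\ell)$ uniformly in $\beta$ as $I\to\infty$. Let $\phi=1$ when $N^+>0=N^-$, let $\phi=-1$ when $N^->0=N^+$, and let $\phi=s$ otherwise. The first expectation in (5) is at least $1-2\lambda$, and the second is at most $-1+2\lambda$, as required.

Next, $\pm\phi\le\pm s+(1\mp s)1_{\{N^\pm>0\}}$. Since $4\beta(1-\beta)\le1$, we also have $\mathbb P(N^\pm>0)\le e^{-\ell\pm b}$. Apply (2) at

$$x_\pm=\frac{\theta\mp s}{1\mp s}=\theta(1\pm b/\ell)+O(\ell^{-2}).$$

Uniformly in $\beta$, this gives

$$R(\pm\phi,\theta)\ge x_\pm(\ell\mp b)-H(x_\pm)=\ell/C-H(1/C)+o(1).$$

By (4), the right side exceeds $I$ for large $I$, and Lemma 4 applies. ∎

For Theorem 1 we need a bound with no error term in $\lambda$.

**Lemma 5** *If $0<\lambda\le1/25$ and $0<I<J(\lambda)$, then for all large $d$ some high-girth family is $1$-good at $\lambda/D$.*

*Proof:* Fix $\beta$ and put $\mu=\beta\lambda$, so that $J(\mu)\ge J(\lambda)>I$. Truncate the function $a\mapsto\log(a/\mu)$ above and below at a large level. By dominated convergence, we obtain a bounded $\psi$ and $\gamma>0$ with

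$$\overline\psi-\gamma-\log\mathbb Ee^{\psi(N^+)}>I,\qquad\text{where }\overline\psi=\mathbb E\psi(N^++1).$$

Let $E$ be the set of states with $N^+=0$ and $N^->0$. For small $t>0$, put $\theta=1-t\gamma$ and

$$\phi=\begin{cases}-1/(1-2\lambda)&\text{on }E,\\ 1+t(\psi(N^+)-\overline\psi)&\text{otherwise.}\end{cases}$$

The first expectation in (5) equals $1>\theta$. As $t\to0$, the second tends to $1-e^{-\mu}-e^{-\mu}/(1-2\lambda)$. This is less than $-1$, because $1/(1-2\lambda)>e^{2\lambda}\ge2e^\mu-1$.

For small $t$ we have $\phi\le1+t(\psi-\overline\psi)$ everywhere. Thus $R(\phi,\theta)\ge R(\psi,\overline\psi-\gamma)>I$.

Finally, $-\phi\le1_E/(1-2\lambda)$ and $\mathbb P(E)\le\lambda/2$. By (2),

$$\liminf_{t\to0}R(-\phi,\theta)\ge(1-2\lambda)\log(2/\lambda)-H(2\lambda)>\log(1/\lambda)+\lambda.$$

The last inequality holds because $2\lambda\log(2/\lambda)+H(2\lambda)+\lambda$ increases on $(0,1/25]$ and is less than $0.64<\log2$ at the endpoint. By (3), all of (5) holds for small $t$. ∎

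## 4. CONVERSE

We now build null vectors. A signal is placed on the part of $S$ inside a set $V$, and its measurements are cancelled by two sets $U_+,U_-$ of *helper* variables. Each helper is weighted by a truncated likelihood ratio, as in soft-covering arguments in information theory [17].

### 4.1. Constructing a null vector

Put $h=d\lfloor D/d^2\rfloor$. The sets $V,U_+,U_-$ do not depend on $S$. We require $V$ to be disjoint from $U_+\cup U_-$, but the helper sets may overlap. For $i\in V$, let $\xi_i=\gamma_i1_{\{i\in S\}}$, where the $\gamma_i$ are independent of each other and of $S$. Set $\xi_i=0$ outside $V$. Let $N_j=|S\cap V\cap\partial j|$, and let $\mathcal F_j$ be generated by $(\gamma_i,1_{\{i\in S\}})$ for $i\in V\cap\partial j$.

**Lemma 6** *Fix $C\ge1$ and $\lambda,I,\delta,K>0$, and let $d$ be large. Suppose each member of a high-girth family has such sets and amplitudes, with $|\gamma_i|\le K$, and has nonnegative $\mathcal F_j$-measurable variables $f_j^\pm$ satisfying:*

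1. *$f_j^+-f_j^-=(\mathbf A\xi)_j$ and $\mathbb Ef_j^\pm=|U_\pm\cap\partial j|/h\le2$.*
2. *Whenever $\mathbb Ef_j^\pm>0$, the density $q_j^\pm=f_j^\pm/\mathbb Ef_j^\pm$ is at most $K(1+N_j)$. Every $i\in U_\pm$ has $\sum_{j\in\partial i}\mathrm{Ent}(q_j^\pm)\le(I-\delta)d$.*
3. *$C\,\mathbb E\|\xi\|_1\ge(|U_+|+|U_-|)/h+\delta m/d$.*

*Then the family is $C$-bad at $\lambda/D$.*

*Proof:* Set $\Lambda=e^{(I-\delta/2)d}$. For $i\in U_\pm$, define

$$Q_i^\pm=\prod_{j\in\partial i}q_j^\pm,\qquad Z_i^\pm=\min(Q_i^\pm,\Lambda)+\mathbb E(Q_i^\pm-\Lambda)_+.$$

The factors are independent, so $\mathbb EZ_i^\pm=1$. Extend $Z^\pm$ by zero and put

$$\nu^0=\xi-Z^+/h+Z^-/h.$$

Condition 1 gives $\mathbf A\,\mathbb E\nu^0=0$.

We first show that $\mathbf A\nu^0$ is small, omitting the superscript $\pm$. The moments of $N_j$ are bounded independently of $d$. Taylor's theorem therefore gives

$$1\le\mathbb Eq_j^{1+s}\le\exp\big(s\,\mathrm{Ent}(q_j)+K's^2\big)\qquad(0\le s\le1).$$

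For a small constant $s>0$, condition 2 implies $\prod_{j\in\partial i}\mathbb Eq_j^{1+s}\le\Lambda^se^{-cd}$. Since $(Q-\Lambda)_+\le Q^{1+s}/\Lambda^s$, for $j\in\partial i$ we obtain

$$\big|\mathbb E[Z_i\mid\mathcal F_j]-q_j\big|\le(1+q_j^2)e^{-cd},\qquad \mathrm{Var}(Z_i\mid\mathcal F_j)\le\Lambda q_j.$$

Once the girth exceeds six, the $Z_i$ with $i\in U\cap\partial j$ are independent given $\mathcal F_j$. Hence

$$\mathbb E\Big(\frac1h\sum_{i\in U\cap\partial j}Z_i-f_j\Big)^2\le\frac{2\Lambda}{h}+K'e^{-2cd}.$$

After decreasing $c$, this gives $\mathbb E\|\mathbf A\nu^0\|_2^2\le me^{-2cd}$.

For fixed $d$, each of $\|\xi\|_1$, $\|Z^\pm\|_1$ and $\|\mathbf A\nu^0\|_2^2$ is a sum of bounded terms, each independent of all but boundedly many others. By Chebyshev's inequality, all are within $o(n)$ of their means with high probability. For the same reason, the covariance matrix of $\nu^0$ has norm bounded independently of $n$.

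Next we pass to the kernel. Orient the infinite $(d,D)$-regular tree toward an end. Splitting $(\mathbf A^{\mathsf T}u)_i$ into the contributions of the parent and the children of $i$ shows that, on this tree,

$$\|\mathbf A^{\mathsf T}u\|_2\ge\big(\sqrt{D-1}-\sqrt{d-1}\big)\|u\|_2.$$

As the girth grows, each moment of the eigenvalue distribution of $\mathbf A\mathbf A^{\mathsf T}$ eventually equals the corresponding moment on the tree. All these distributions are supported in $[0,dD]$, so they converge weakly. For large $d$, only $o(n)$ eigenvalues of $\mathbf A\mathbf A^{\mathsf T}$ are therefore at most $D/4$.

Let $\Pi$ project onto the eigenspaces of $\mathbf A^{\mathsf T}\mathbf A$ with eigenvalues in $(0,D/4]$. It has rank $o(n)$ and annihilates $\mathbb E\nu^0$, so $\mathbb E\|\Pi\nu^0\|_2^2=o(n)$. The orthogonal projection $\nu$ of $\nu^0$ onto $\ker\mathbf A$ thus satisfies, with high probability,

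$$\|\nu-\nu^0\|_1\le\sqrt n\Big(\|\Pi\nu^0\|_2+\frac{2\|\mathbf A\nu^0\|_2}{\sqrt D}\Big)\le\frac{2me^{-cd}}{\sqrt d}+o(n).$$

Finally, $\|\nu^0_S\|_1\ge\|\xi\|_1$ and $\|\nu^0_{\overline S}\|_1\le(\|Z^+\|_1+\|Z^-\|_1)/h$. Condition 3 gives

$$C\|\nu_S\|_1-\|\nu_{\overline S}\|_1\ge\frac{\delta m}{d}-\frac{2Cme^{-cd}}{\sqrt d}-o(n)>0.\qquad∎$$

In both applications below, every check has $D-O(h)$ neighbors in $V$. Thus $N_j$ tends to a Poisson variable of mean $\lambda$ as $d\to\infty$, uniformly in $j$ and with bounded moments. The means and entropies in Lemma 6 converge to their Poisson values. We write

$$e_j=1_{\{N_j=0\}}/\mathbb P(N_j=0),$$

so that $\mathrm{Ent}(e_j)\to\lambda$. When the amplitudes have random signs, $\Sigma_j$ denotes the sum of the $N_j$ signs at check $j$.

### 4.2. An upper bound for every family

*Proof of Theorem 2(d):* Take $\lambda=(2+\epsilon)\lambda_0$. There is a set $U$ with $\big||U\cap\partial j|-h\big|\le h^{2/3}$ for all $j$. Indeed, select variables independently with probability $h/D$. Each violation has probability at most $2\exp(-h^{1/3}/3)$ and depends on at most $dD$ others, so the Lovász local lemma applies.

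Let $U_+=U_-=U$, and let $V$ be its complement. Give the amplitudes uniform signs and magnitude $\gamma=2/(C\kappa\lambda)$. Set

$$f_j^\pm=\gamma(\Sigma_j)_\pm+z_je_j,\qquad z_j=|U\cap\partial j|/h-\gamma\,\mathbb E(\Sigma_j)_+.$$

As $d\to\infty$ we have $z_j\to1-1/C>0$, so condition 1 holds. The two terms of $f_j^\pm$ have disjoint supports, and therefore

$$\mathrm{Ent}(q_j^\pm)\to J_0(\lambda)/C+(1-1/C)\lambda-H(1/C).$$

By (3) and (4), this is less than $I$ for large $I$. In units of $m/d$, the quantity $C\,\mathbb E\|\xi\|_1$ tends to $2/\kappa>2$, while $2|U|/h$ tends to $2$. Lemma 6 applies. ∎

### 4.3. Lifts with a smaller threshold

**Lemma 7** *Fix $C\ge1$ and $\lambda,I>0$. Suppose $x,z>0$ and $y\ge0$ satisfy $x+y+2z=1$,*

$$C(x+y/\kappa)>1,\qquad \Phi:=xJ+yJ_0+2z\lambda-xG(1+z/x)<I, \tag{8}$$

*where $J,J_0,\kappa$ are evaluated at $\lambda$. Then, for all large $d$, every high-girth family has a bounded lift that is $C$-bad at $\lambda/D$.*

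*Proof:* Round $y$ and $z$ to multiples of $1/d$ and adjust $x$. We use three equally large classes of checks, indexed by $t\in\{+,-,0\}$. Each has its own set $V_t$ of signal variables, all of whose checks lie in class $t$. Let $V$ be the union of these sets, and use the following amplitudes and functions.

| Class | Amplitude on $V_t$ | $f_j^+$ | $f_j^-$ |
|---|---|---|---|
| $+$ | $x/\mathbb EN_j$ | $xN_j/\mathbb EN_j+ze_j$ | $ze_j$ |
| $-$ | $-x/\mathbb EN_j$ | $ze_j$ | $xN_j/\mathbb EN_j+ze_j$ |
| $0$ | $\pm y/\mathbb E(\Sigma_j)_+$, uniform sign | $y(\Sigma_j)_+/\mathbb E(\Sigma_j)_+$ | $y(\Sigma_j)_-/\mathbb E(\Sigma_j)_+$ |

The means $a_t^\pm=\mathbb Ef_j^\pm$ in the three classes are $(x+z,z,y)$ and $(z,x+z,y)$. Each triple sums to one.

Build a multigraph $\mathcal P$ with $d$ checks in each class and disjoint helper sets of size $h$. Each variable of $U_\pm$ sends $da_t^\pm$ edges to class $t$. Each check of that class receives $ha_t^\pm$ edges from $U_\pm$. Its remaining $D_t=D-h(a_t^++a_t^-)$ edges go to the $D_t$ variables of $V_t$. These counts are integers and agree on the two sides, so $\mathcal P$ exists and is $(d,D)$-regular.

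By Lemma 3, the given family has a bounded lift that covers $\mathcal P$. Pull the classes back to this lift. Condition 1 of Lemma 6 holds by construction.

For a helper in $U_+$, the sum of entropies divided by $d$ has three limiting contributions. Class $+$ gives

$$xJ+z\lambda+x\log x+z\log z-(x+z)\log(x+z)=xJ+z\lambda-xG(1+z/x).$$

Class $-$ gives $z\lambda$, and class $0$ gives $yJ_0$. Their sum is $\Phi<I$. The case of $U_-$ is symmetric, so condition 2 holds.

In units of $m/(3d)$, the quantity $\mathbb E\|\xi\|_1$ tends to $2x+2y/\kappa$, while $(|U_+|+|U_-|)/h$ equals $2$. The first inequality in (8) gives condition 3. ∎

*Proof of Theorem 1:* Fix $\lambda$. For small $z>0$, take $y=3z/(\kappa^{-1}-1)$ and $x=1-y-2z$. Then

$$x+y/\kappa=1+z>1,\qquad \Phi=J(\lambda)-z\log(1/z)+O(z)<J(\lambda). \tag{9}$$

Choose $I>0$ strictly between $\Phi$ and $J(\lambda)$. Lemma 5 supplies a family that is $1$-good at $\lambda/D$. By continuity, (8) holds with $C=1$ and the same $x,y,z,I$ at some $\lambda'<\lambda$. Lemma 7 supplies the bad lifts. ∎

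*Proof of Theorem 2(b):* Take $\lambda=(1+\epsilon)\rho(C)\lambda_0$. If $C>1$, set $y=0$ and $z=(1-x)/2$, and let $x\downarrow1/C$. If $C=1$, use (9), which is valid for every $\lambda>0$. In either case, (3) shows that the infimum of $\Phi$, subject to the first inequality in (8), is at most

$$\frac1C\Big[\log\frac1\lambda-G\Big(\frac{C+1}2\Big)\Big]+\lambda=I-\frac{\log(1+\epsilon)}C+\lambda.$$

This is less than $I$ for large $I$, and Lemma 7 completes the proof. ∎
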